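# The Critical Outlier Rate for Time-Invariant Singular State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Kalman smoothers are meant to track a state when some measurements are wrong. We determine how many may be wrong. The model is linear, Gaussian and time-invariant, and its covariances may be singular. Sensors fail independently of one another at unknown random times, either without memory or in two-state Markov bursts, and then report arbitrary values.

We give an explicit number $\gamma$ that governs all estimators. If $\gamma<1$, a filter using $O(\log N)$ amortized arithmetic operations per step, with model-dependent constants, has bounded mean square error. If $\gamma\ge1$ and the state has a nonsingular covariance at some time, the minimax mean square error at time $N$ is $\gamma^Ne^{o(N)}$.

For memoryless failures, outliers at rate $\varepsilon\le 1/2$ have exactly the same $\gamma$ as known packet losses at rate $2\sqrt{\varepsilon(1-\varepsilon)}$. In that case a singular smoother with a capped, nonconvex loss also has bounded error whenever $\gamma<1$. We obtain corresponding thresholds for every moment and for feedback stabilization.

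## 1 Introduction

We study a state $x_k\in\mathbb R^n$ observed by $s$ sensors, each of which may be vector valued:

$$
\begin{aligned}
x_k&=Gx_{k-1}+w_k,\\
y_{k,i}&=H_ix_k+v_{k,i}+b_{k,i}\,o_{k,i},\qquad k\ge1,\quad i=1,\dots,s.
\end{aligned}\tag{1}
$$

The vectors $x_0$, $w_k$ and $v_k=(v_{k,1},\dots,v_{k,s})$ are independent centered Gaussians with covariances $P_0$, $Q$ and $R$. Any of these may be singular.

**Outliers.** The unobserved indicator $b_{k,i}\in\{0,1\}$ marks a failure. Initially $b_{1,i}$ is Bernoulli$(\varepsilon_i)$, where $0<\varepsilon_i<1$. At each later step it keeps its value with probability $\vartheta_i\in[0,1)$ and is otherwise drawn afresh from the same law. Thus $\varepsilon_i$ is the outlier rate, and $\vartheta_i=0$ is the memoryless case. The $s$ chains are independent of each other and of the Gaussian variables.

The values $o_{k,i}$ are arbitrary. They may depend on everything, including the future. For $q>0$, the minimax risk is

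$$
\mathcal R_N(q)=\inf_{\hat x_N}\ \sup_{o}\ \mathbb E\|\hat x_N-x_N\|^q ,
$$

where $\hat x_N$ ranges over functions of the readings up to time $N$. We use the maximum norm throughout; another norm only changes constants.

**Robust Singular Smoothing.** Jonker, Aravkin, Burke, Pillonetto and Webster [6] combine singular covariances with convex robust losses by treating the model equations as constraints. They show how to compute the resulting estimate. This leaves open how much contamination that estimate, or any other, can withstand.

The two answers can differ. Take $x_k=2x_{k-1}$ with $Q=0$, one sensor, and $H=P_0=R=1$. With the $\ell_1$ measurement loss, the smoother chooses $\hat x_N$ to minimize

$$
\tfrac12 4^{-N}\theta^2+\sum_{j=0}^{N-1}|y_{N-j}-2^{-j}\theta| .
$$

The slope of the newest term exceeds those of all the others combined, so $\hat x_N=y_N$ whenever $|y_N|<2^{N+1}$. The worst-case mean square error is therefore at least $\varepsilon4^N$ for every $\varepsilon>0$. Yet for memoryless failures, we will see that bounded error is possible when $\varepsilon<(4-\sqrt{15})/8$, and impossible above this rate.

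**Contribution.** We find the critical rate for model (1). An explicit number $\gamma_q$ depends on $G$, the $H_i$ and the failure statistics. The risk is bounded if $\gamma_q<1$. It grows at the exact exponential rate $\gamma_q$ if $\gamma_q>1$, provided that some $x_k$ has a nonsingular covariance. At $\gamma_q=1$ we show only that growth is subexponential.

The upper bound allows omniscient outliers and is attained by a filter of nearly linear total cost. The lower bound needs only additive outliers that are independent of the state and have a known law.

Section 2 reviews earlier work. Section 3 states the threshold and proves the lower bound. Section 4 constructs estimators that attain it, and Section 5 evaluates it for navigation and unstable models. Technical proofs are in the Appendix.

## 2 Related Work

**Robust filters and smoothers.** Masreliez and Martin [8] and Schick and Mitter [14] derive robust recursions from approximations to the predictive or posterior law. Optimization formulations are surveyed in [1] and extended to singular models in [6]. These works do not identify the largest tolerable outlier rate.

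**Arbitrary values at random times.** Chen, Koehler, Moitra and Yau [2] study the memoryless version of our contamination model. They compete with a smoother that knows the outlier times, assuming complete observability and uniformly bounded powers of $G$. The latter assumption excludes both unstable modes and chains of integrators.

**Missing measurements.** When the failure times are known, the problem is Kalman filtering with intermittent observations. Sinopoli et al. [15] established a critical loss rate, and Mo and Sinopoli [10] computed it for nondegenerate systems. Park and Sahai [11] found the general formula, in which eigenvalues whose ratios are roots of unity play a special role. See [12] for more general loss processes.

This is the closest work to ours. The periodic patterns in Section 3 and the backward regression in Section 4 come from it. The packet-loss threshold in Corollary 3.2 is essentially known, and we rederive it to cover singular covariances. The new statement is the threshold for unknown failure times and its exact relation to the known one.

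**Attacked sensors.** Fawzi, Tabuada and Diggavi [3] show that, without noise, correcting attacks on a fixed set of $m$ sensors is equivalent to tolerating the removal of $2m$ sensors. Corollary 3.2 is a stochastic counterpart, with a different conversion rule.

**Coding and adaptation.** The quantity $2\sqrt{\varepsilon(1-\varepsilon)}$ is the Bhattacharyya parameter of a binary symmetric channel, familiar from convolutional decoding [16]. Sahai and Mitter [13] relate moments of unstable processes to error exponents when an encoder is available; model (1) has none. Our filter uses consensus fitting [4], a comparison of scales in the style of Lepski [7], and Matoušek's deterministic sampling [9].

## 3 The Critical Outlier Rate

**Modes and Footprints.** Consider the eigenvalues of $G$ of modulus at least one. Let $M\ge1$ be the least integer such that $(\lambda/\lambda')^M=1$ whenever the ratio of two of them is a root of unity. Typically $M=1$.

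A *mode* is a complex eigenvector $\xi$ of $G^M$ whose eigenvalue $\mu$ satisfies $|\mu|\ge1$. Its growth rate is $r(\xi)=|\mu|^{1/M}$. Modes lie in an invariant subspace on which $G$ is invertible, so we can define the *footprint* of $\xi$ on sensor $i$:

$$
S_i(\xi)=\{k\in\mathbb Z: H_iG^k\xi\ne0\}.
$$

This set is $M$-periodic. For $k\in S_i(\xi)$, let $k^-$ and $k^+$ be the preceding and following elements.

**The Threshold.** Put $\bar\varepsilon_i=\min(\varepsilon_i,1/2)$. For a gap $g\ge1$, set

$$
a=1-(1-\vartheta_i^g)\bar\varepsilon_i,\qquad a'=\vartheta_i^g+(1-\vartheta_i^g)\bar\varepsilon_i .
$$

For a chain of rate $\bar\varepsilon_i$, these are the $g$-step transition probabilities from clean to clean and from failed to failed. Define

$$
Z_i(g)=\sqrt{aa'}+\sqrt{(1-a)(1-a')},\qquad \alpha_i(g)=\tfrac12\log(a/a').
$$

Then $0<Z_i(g)\le1$ and $\alpha_i(g)\ge0$. Equality holds in either weak inequality exactly when $\varepsilon_i\ge1/2$. Finally, let

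$$
\zeta(\xi)=\prod_{i=1}^s\ \prod_{k\in S_i(\xi)\cap[0,M)}Z_i(k^+-k)^{1/M},
\qquad
\gamma_q=\max_\xi\ r(\xi)^q\,\zeta(\xi).\tag{2}
$$

Only finitely many growth rates and footprints occur. We set $\gamma_q=0$ if there are no modes.

For memoryless failures, $Z_i(g)$ does not depend on $g$, and (2) becomes

$$
\gamma_q=\max_\xi\ r(\xi)^q\prod_i p_i^{\,d_i(\xi)},\qquad p_i=2\sqrt{\bar\varepsilon_i(1-\bar\varepsilon_i)},\tag{3}
$$

where $d_i(\xi)$ is the density of $S_i(\xi)$.

A mode that is known in advance needs no estimation. Lower bounds therefore use an excitation condition:

$$
\operatorname{Cov}(x_{k_0})\text{ is nonsingular for some }k_0\ge0.\tag{E}
$$

It holds if $P_0$ is nonsingular or if $(G,Q^{1/2})$ is controllable.

**Theorem 3.1 (Critical rate).** *Consider model (1), and let $q>0$.*

1. *If $\gamma_q<1$, then $\sup_N\mathcal R_N(q)<\infty$.*
2. *If $\gamma_q\ge1$ and (E) holds, then $\mathcal R_N(q)^{1/N}\to\gamma_q$. Moreover, there is one outlier law, independent of the states and Gaussian noises, under which every estimator satisfies*
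$$
\mathbb E\|\hat x_N-x_N\|^q\ge c\,\gamma_q^N e^{-C\sqrt N}\qquad(N>k_0).\tag{4}
$$

Here and below, $c$ and $C$ are positive constants that may change from line to line. They depend on the model, $q$ and fixed tuning parameters, but not on times, window lengths or outlier values.

**Corollary 3.2 (Outliers and packet losses).** *Let all $\vartheta_i=0$. Remove the outliers from (1), and instead lose each reading of sensor $i$ independently with the probability $p_i$ in (3), the losses being known. Let $\mathcal K_N$ be the mean square error of the Kalman filter. Then $\mathcal K_N$ and $\mathcal R_N(2)$ are both bounded if $\gamma_2<1$. If $\gamma_2\ge1$ and (E) holds, their $N$th roots both tend to $\gamma_2$.*

**Corollary 3.3 (Feedback).** *Add a control term $\Gamma c_{k-1}$ to the state equation, with $(G,\Gamma)$ stabilizable. If $\gamma_q<1$, some causal output feedback keeps the $q$th moment of the state bounded, uniformly over outlier values. If $\gamma_q>1$ and (E) holds, none does.*

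The corollaries are proved in the Appendix. Both halves of the theorem rest on a weighted vote. Given a mode $\xi$, assign to $k\in S_i(\xi)$ the weight

$$
\omega_i(k)=\alpha_i(k-k^-)+\alpha_i(k^+-k)\ge0.
$$

For memoryless failures this is $\omega_i=\log((1-\bar\varepsilon_i)/\bar\varepsilon_i)$.

**Lemma 3.4 (Votes).** *Fix a mode $\xi$ and an interval of $J$ consecutive integers. Let $F$ consist of the pairs $(k,i)$ with $k$ in this interval and in $S_i(\xi)$. Let $P$ be the law of $b=(b_{k,i})_{(k,i)\in F}$ for stationary chains with parameters $(\bar\varepsilon_i,\vartheta_i)$. Put $V(b)=\sum_F\omega_i(k)(1-2b_{k,i})$. Then, for all real $u$,*

$$
P(V\le u)\le C\zeta(\xi)^Je^{u/2},\qquad
\sum_b\min\{P(b),P(1-b)\}\ge c\,\zeta(\xi)^Je^{-C\sqrt J}.
$$

The proof is in Appendix A.1.

*Proof of the lower bound (4).* We make the outliers follow a second plausible trajectory.

Choose $\xi$ attaining the maximum in (2), with its phase chosen so that $\operatorname{Re}\xi\neq0$. Write $(x_0,w_1,\dots,w_{k_0})$ as a linear image of a standard Gaussian vector $u$. By (E), there is a shift $u\mapsto u+u_*$ that adds to the states a deterministic sequence $\delta_k$ satisfying

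$$
\delta_k=\operatorname{Re}(G^k\xi)\qquad(k\ge k_0).
$$

We have $\|\delta_N\|\ge c\,r(\xi)^N$. Indeed, if $\mu$ is real, then $\operatorname{Re}\xi$ is itself an eigenvector of $G^M$. Otherwise, the spectral projection of $G^M$ for $\mu$ maps $\delta_N$ to $G^N\xi/2$.

If $\varepsilon_i>1/2$, thin each fresh Bernoulli draw of chain $i$ to probability $1/2$. This produces chains $\bar b\le b$ with parameters $(\bar\varepsilon_i,\vartheta_i)$. Draw one independent uniform sign $\varsigma$, and choose the outliers so that

$$
y_{k,i}=H_ix_k+v_{k,i}+\varsigma\,\bar b_{k,i}H_i\delta_k .\tag{5}
$$

Let $E_N$ be the set of pairs $(k,i)$, $1\le k\le N$, with $k\le k_0$ or $k\in S_i(\xi)$. Outside $E_N$ we have $H_i\delta_k=0$. With all other noises fixed, the two configurations

$$
(\varsigma=1,\ u,\ \bar b|_{E_N})\quad\text{and}\quad(\varsigma=-1,\ u+u_*,\ 1-\bar b|_{E_N})
$$

therefore give identical readings. Their final states differ by $\delta_N$, so every estimator errs by at least $\|\delta_N\|/2$ in one of them. If $f$ is the density of $u$, the risk is at least

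$$
\frac12\Big(\frac{\|\delta_N\|}2\Big)^q\int\min\{f(u),f(u+u_*)\}\,du\
\sum_b\min\{\mathbb P(\bar b|_{E_N}=b),\ \mathbb P(\bar b|_{E_N}=1-b)\}.
$$

The integral is a positive constant. All transition probabilities are bounded below, so the indicators with $k\le k_0$ affect the sum by at most a constant factor. Lemma 3.4 with $J=N-k_0$ gives (4). ∎

The remaining assertions of Theorem 3.1 follow from Theorem 4.3 below.

## 4 Estimators That Attain the Critical Rate

Change basis to separate the eigenvalues of $G$ inside the unit circle from the others. The stable part of the state has bounded variance. We estimate it by zero and absorb it into $v_{k,i}$. The new measurement noise is Gaussian with bounded variance, and we will not use its independence.

We may therefore assume that every eigenvalue of $G$ has modulus at least one. In particular, $\|G^{-j}\|\le C(1+j)^{n-1}$.

**Backward Regression.** A clean reading at lag $j<N$ satisfies

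$$
y_{N-j,i}=H_iG^{-j}x_N+e_{j,i},\qquad
e_{j,i}=v_{N-j,i}-H_i\sum_{l=1}^jG^{-l}w_{N-j+l}.\tag{6}
$$

The coordinates of $e_{j,i}$ are centered Gaussians with standard deviation at most $C(1+j)^n$. The same holds for $G^{-N}x_N=x_0+\sum_{l\le N}G^{-l}w_l$, with $N$ in place of $j$. No covariance has been inverted.

Fix $\beta>1$ and $\eta>0$. Let $\Xi$ be a finite list containing one mode for each possible combination of growth rate and footprints. To exclude errors larger than $e^L$, we use the windows

$$
J_\xi=M\Big\lfloor\frac{L}{M\log(\beta r(\xi))}\Big\rfloor,\qquad
F_\xi=\{(j,i):0\le j<J_\xi,\ -j\in S_i(\xi)\}.
$$

For large $L$,

$$
cL\le J_\xi\le CL,\qquad (\beta r(\xi))^{J_\xi}\le e^L\le C(\beta r(\xi))^{J_\xi}.\tag{7}
$$

The next lemma shows that every large error is visible on almost the whole footprint of some mode. It allows Jordan blocks and cancellation between modes.

**Lemma 4.1 (Visibility).** *There is $L_0$ such that, if $L\ge L_0$ and $\|\delta\|>e^L$, some $\xi\in\Xi$ satisfies the following, with $J=J_\xi$.*

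1. *$\|G^{-j}\delta\|>\beta^{J/2}$ for all $0\le j\le J$.*
2. *$\|H_iG^{-j}\delta\|>\beta^{J/2}$ for all but at most $\eta J$ pairs $(j,i)\in F_\xi$.*

The proof is in Appendix A.2.

**Estimation at One Scale.** Put $\tau=L^{n+1}$, and enlarge $L_0$ so that $\beta^{J_\xi/2}>2\tau$ for all $\xi$ and $L\ge L_0$. At time $N$, reading $(j,i)$ votes $+1$ for a candidate $\theta\in\mathbb R^n$ if

$$
\|y_{N-j,i}-H_iG^{-j}\theta\|\le\tau,\tag{8}
$$

and votes $-1$ otherwise. When $J_\xi\le N$, let $V_\xi(\theta)$ be the sum of the votes in $F_\xi$, with weights $\omega_i(-j)$. Let $W\ge1$ bound all the weights. It does not depend on $\beta$ or $\eta$.

Divide $F_\xi$ into classes according to $i$ and $j\bmod M$. Weights are constant within each class, and each condition (8) defines a polyhedron. Apply deterministic sampling (Appendix A.5) to each class, with accuracy $\eta/(2s)$. Since $|F_\xi|\le sJ_\xi$, this gives in $O(L)$ operations a reweighted sum $\tilde V_\xi$ of $O(1)$ votes such that

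$$
|\tilde V_\xi(\theta)-V_\xi(\theta)|\le\eta WJ_\xi\qquad\text{for all }\theta.\tag{9}
$$

Call $\theta$ *accepted* if, for every $\xi\in\Xi$,

$$
\begin{cases}
\tilde V_\xi(\theta)>2\eta WJ_\xi,&\text{if }J_\xi\le N,\\
\|G^{-N}\theta\|\le\tau,&\text{if }J_\xi>N.
\end{cases}
$$

Acceptance is constant on the faces of an arrangement of $O(1)$ hyperplanes. By inspecting these faces, choose an accepted point $\theta_L(N)$, or return zero if there is none. At time zero we take $\theta_L(0)=0$, which is accepted.

**Lemma 4.2.** *For $L\ge L_0$, $N\ge0$ and any outlier values,*

$$
\mathbb P(\|\theta_L(N)-x_N\|>e^L)\le
Ce^{-cL^2}+C\sum_{\xi\in\Xi:\,J_\xi\le N}\big(\zeta(\xi)e^{2\eta W}\big)^{J_\xi}.\tag{10}
$$

*Proof.* We show that accepted points are close to one another, and that $x_N$ is usually accepted.

Suppose that $\theta,\theta'$ are accepted and $\|\theta-\theta'\|>e^L$. Apply Lemma 4.1 to their difference. If the resulting mode has $J_\xi>N$, part 1 contradicts $\|G^{-N}(\theta-\theta')\|\le2\tau$. Otherwise, part 2 shows that at most $\eta J_\xi$ readings in $F_\xi$ vote for both points. Hence

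$$
V_\xi(\theta)+V_\xi(\theta')\le2\eta WJ_\xi.
$$

But acceptance and (9) make each summand larger than $\eta WJ_\xi$, a contradiction.

All lags in use are at most $CL$. By Gaussian tail bounds, outside an event of probability $Ce^{-cL^2}$, all their errors $e_{j,i}$ have norm at most $\tau$. So does $G^{-N}x_N$ if some $J_\xi>N$. Every clean reading then votes for $x_N$, and

$$
V_\xi(x_N)\ge\sum_{(j,i)\in F_\xi}\omega_i(-j)(1-2b_{N-j,i}).
$$

By (9), $x_N$ is accepted unless this sum is at most $3\eta WJ_\xi$ for some $\xi$ with $J_\xi\le N$. The chains are stationary, and sensors with $\varepsilon_i>1/2$ have zero weight. Lemma 3.4 therefore applies and gives (10). ∎

**Combining the Scales.** Long windows give coarse but reliable estimates. Algorithm 1 uses each of them to limit the correction made by the next shorter window. Long windows are refreshed less often. For $l\ge0$, define

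$$
L_l=(1+\eta)^lL_0,\qquad \Delta_l=\lceil\eta L_l\rceil,\qquad D_l=2e^{L_l}\|G\|^{\eta L_l}.
$$

> **Algorithm 1: Multiscale consensus filter**
>
> Initialize every track $\tilde x_l$ to zero. For $N=1,2,\dots$:
>
> 1. For each $l$ with $\Delta_l\le N$, set $\tilde x_l\leftarrow\theta_{L_l}(N)$ if $\Delta_l$ divides $N$. Otherwise set $\tilde x_l\leftarrow G\tilde x_l$.
> 2. Set $\hat x\leftarrow0$.
> 3. For the same indices $l$, in decreasing order, replace $\hat x$ by the coordinatewise projection of $\tilde x_l$ onto $\{\theta:\|\theta-\hat x\|\le2D_{l+1}\}$.
> 4. Output $\hat x_N=\hat x$.

**Theorem 4.3.** *For every $q>0$ and $\gamma'>\gamma_q$, there are $\beta,\eta,L_0$ such that Algorithm 1 satisfies*

$$
\sup_o\ \mathbb E\|\hat x_N-x_N\|^q\le C\sum_{j=0}^N(\gamma')^j\qquad\text{for all }N.
$$

*Its first $N$ steps take $O(N\log N)$ real arithmetic operations and comparisons, with a constant depending on the model and these parameters. The algorithm does not use $P_0$, $Q$ or $R$.*

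*Proof.* At time $N$ we have $\tilde x_l=G^{N-N'}\theta_{L_l}(N')$, where $N'$ is the last multiple of $\Delta_l$. This includes the levels that have not started, for which $N'=0$. Since $N-N'\le\eta L_l$ and $\|G\|\ge1$,

$$
\|\tilde x_l-x_N\|\le\|G\|^{\eta L_l}\Big(\|\theta_{L_l}(N')-x_{N'}\|+\sum_{k=N'+1}^N\|w_k\|\Big).
$$

Call level $l$ *accurate* if $\|\tilde x_l-x_N\|\le D_l$. The noise sum exceeds $e^{L_l}$ with probability at most $Ce^{-cL_l^2}$. Thus the probability $f_l$ that level $l$ is inaccurate obeys the bound (10), with $L=L_l$.

Let $l_*$ be the least index such that all levels $l\ge l_*$ are accurate. It is finite because $\tilde x_l=0$ for large $l$ and $D_l\to\infty$. For $l\ge l_*$ we have $\|\tilde x_l-\tilde x_{l+1}\|\le2D_{l+1}$, so step 3 leaves these tracks unclipped. Each remaining level $l$ moves the estimate by at most $2D_{l+1}$. The radii grow at least geometrically, so

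$$
\|\hat x_N-x_N\|\le D_{l_*}+2\sum_{l\le l_*}D_l\le CD_{l_*}.
$$

If $l_*=l+1$, then level $l$ is inaccurate. Consequently,

$$
\mathbb E\|\hat x_N-x_N\|^q\le C+C\sum_{l\ge0}D_{l+1}^qf_l.
$$

The terms $D_{l+1}^qe^{-cL_l^2}$ have a finite sum. By (7), a mode with $J_\xi\le N$ contributes at level $l$ at most

$$
C\Big[(\beta r(\xi))^{q(1+\eta)(1+\eta\log\|G\|)}\,\zeta(\xi)\,e^{2\eta W}\Big]^{J_\xi}.
$$

As $\beta\downarrow1$ and $\eta\downarrow0$, the bracket tends to $r(\xi)^q\zeta(\xi)\le\gamma_q$. Choose the parameters so that every bracket is at most $\gamma'$. For each mode, a given value of $J_\xi$ occurs at only boundedly many levels. Summation proves the risk bound.

Level $l$ costs $O(L_l)$ once every $\Delta_l$ steps and $O(1)$ otherwise. Only $O(\log N)$ levels have started by time $N$, which gives the operation count. ∎

Taking $\gamma'<1$ proves part 1 of Theorem 3.1. Letting $\gamma'\downarrow\gamma_q$ and using (4) proves part 2.

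**A Capped Singular Smoother.** For memoryless failures, one optimization problem also attains the threshold. For the reduced model of this section, consider

$$
\begin{aligned}
\min_{\theta_0,\dots,\theta_N}\quad&\varphi^N\|\theta_0\|+\sum_{k=1}^N\sum_{i=1}^s\omega_i\min\{1,\ \varphi^{N-k}\|y_{k,i}-H_i\theta_k\|\}\\
\text{s.t.}\quad&\theta_k=G\theta_{k-1},\qquad k=1,\dots,N.
\end{aligned}\tag{11}
$$

This has the constrained form used in [6], with process covariance zero regardless of the true $Q$. The loss is nonconvex. The forgetting factor $\varphi$ acts inside the cap, so an old reading can still cast a full vote against a large error.

**Theorem 4.4.** *Suppose that all $\vartheta_i=0$ and $\gamma_q<1$. For every $\varphi<1$ sufficiently close to one, the endpoint $\hat x_N=\theta_N$ of any measurable global minimizer of (11) satisfies*

$$
\sup_N\ \sup_o\ \mathbb E\|\hat x_N-x_N\|^q<\infty .
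$$

The proof is in Appendix A.3.

## 5 Navigation and Unstable Models

**Navigation.** Suppose that all eigenvalues of $G$ lie in the closed unit disk. Every mode then has $r(\xi)=1$. Thus $\gamma_q<1$ exactly when the sensors with $\varepsilon_i<1/2$ make the system detectable. In that case any prescribed moment of the error can be kept bounded, however long the mean burst length.

This covers the DC motor of [6] for every $\varepsilon<1/2$. It also covers a position–velocity–acceleration model with a constant accelerometer bias and fixed attitude. If position and acceleration are measured at every step, it suffices that each of the two sensors has outlier rate below one half.

**One Sensor.** Suppose that $M=1$, $(G,H)$ is detectable, (E) holds, and $G$ has spectral radius $\varrho>1$. Then $\gamma_2=\varrho^2Z(1)$. For memoryless failures, the critical rate is

$$
\varepsilon_c=\tfrac12\Big(1-\sqrt{1-\varrho^{-4}}\Big).
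$$

| Spectral radius $\varrho$ | 1.01 | 1.1 | 1.25 | 2 |
|---|---|---|---|---|
| Critical packet-loss rate | 0.980 | 0.826 | 0.640 | 0.250 |
| Critical outlier rate | 0.401 | 0.218 | 0.116 | 0.016 |

For large $\varrho$, the tolerable outlier rate is about one quarter of the square of the tolerable loss rate.

**Bursts.** In the same setting, $aa'=\vartheta+(1-\vartheta)^2\bar\varepsilon(1-\bar\varepsilon)$ at gap one, so $Z(1)>\sqrt\vartheta$. If $\vartheta\ge\varrho^{-4}$, no positive outlier rate permits bounded mean square error.

**Periodic Footprints.** Let $G=\operatorname{diag}(\varrho,-\varrho)$ and $H=(1\ \ 1)$. Now $M=2$, and the mode $(1,1)$ is visible only at even times. Hence $\gamma_2=\varrho^2Z(2)^{1/2}$. Observability and the spectral radius alone do not determine the threshold.

## 6 Discussion

For model (1) under (E), formula (2) separates bounded from exponentially growing minimax error. The threshold does not depend on the sizes or ranks of $Q$ and $R$.

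The value $\gamma_q=1$ does not by itself decide boundedness. For $G=1$, $H=0$ and $P_0=1$, the risk is bounded when $Q=0$ and unbounded when $Q=1$. We have not classified this boundary, and we do not treat time-varying models. The outliers in (5) vary coherently in time, so the lower bound makes no claim about outlier values that are independent and identically distributed.

Algorithm 1 has large constants and is not tuned for accuracy on clean data. It can, however, safeguard any other estimate, including the convex smoother of [6]. Projecting that estimate onto a box of fixed radius around $\hat x_N$ preserves the bound in Theorem 4.3 and changes nothing when the two estimates are close.

## Appendix

### A.1 Proof of Lemma 3.4

Consider one sensor, with stationary law $\pi=(1-\bar\varepsilon,\bar\varepsilon)$ and $g$-step transition matrix $P_g$. Let $K_g$ be the symmetric $2\times2$ stochastic matrix with diagonal entries $\sqrt{aa'}/Z(g)$. Write $\sigma=1-2b$ and $\sigma'=1-2b'$. Checking the four entries gives

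$$
P_g(b,b')=Z(g)\,K_g(b,b')\sqrt{\frac{\pi(b')}{\pi(b)}}\
\exp\!\Big(\frac{\alpha(g)(\sigma+\sigma')}2\Big).
$$

Multiply this identity over consecutive footprint times and over sensors. The square roots telescope. By periodicity, the product of the factors $Z$ is within a constant factor of $\zeta(\xi)^J$. The exponents sum to $V(b)/2$, apart from bounded endpoint terms. Hence

$$
c\,\zeta(\xi)^JK(b)e^{V(b)/2}\le P(b)\le C\zeta(\xi)^JK(b)e^{V(b)/2},\tag{12}
$$

where $K$ is the law of independent chains with uniform initial states and transitions $K_g$. Summing over $\{V\le u\}$ proves the first claim.

We have $K(1-b)=K(b)$ and $V(1-b)=-V(b)$. Only finitely many matrices $K_g$ occur, and all have positive entries. Under $K$, the spins therefore have mean zero and geometrically decaying correlations, so $\mathbb E_KV^2\le CJ$. By (12) and Jensen's inequality,

$$
\sum_b\min\{P(b),P(1-b)\}\ge c\,\zeta(\xi)^J\,\mathbb E_Ke^{-|V|/2}\ge c\,\zeta(\xi)^Je^{-C\sqrt J}.\qquad∎
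$$

### A.2 Proof of Lemma 4.1

Let $A=G^M$, and let $\mathcal A$ be the algebra of complex polynomials in $A$. It has dimension at most $n$ and contains $A^{-1}$.

By the choice of $M$, no ratio of distinct eigenvalues of $A$ is a root of unity. For every $d\ge1$, the map $z\mapsto z^{-d}$ is thus injective on the spectrum of $A$ and has nonzero derivative there. Hermite interpolation of its local inverses shows that $A$ is a polynomial in $A^{-d}$.

*Step 1: dense sets of powers span $\mathcal A$.* Put $\eta'=\eta/(2s)$. We claim that, for some integer $B$,

$$
E\subset\{0,\dots,B-1\},\quad |E|\ge\eta'B
\quad\Longrightarrow\quad
\operatorname{span}\{A^{-t}:t\in E\}=\mathcal A.\tag{13}
$$

We use the argument of Szemerédi's cube lemma (see [5]). If $|E|\ge2$, counting differences gives $d\ge1$ with $|E\cap(E-d)|\ge|E|^2/(4B)$. For large $B$, this step can be applied $n$ times. It produces $t_*$ and $d_1,\dots,d_n\ge1$ such that $t_*+\sum_{m\in I}d_m\in E$ for every $I\subset\{1,\dots,n\}$.

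Let $\mathcal W_0$ be the span of the identity, and put $\mathcal W_m=\mathcal W_{m-1}+A^{-d_m}\mathcal W_{m-1}$. Since $\dim\mathcal A\le n$, we have $\mathcal W_m=\mathcal W_{m-1}$ for some $m\le n$. This space is invariant under $A^{-d_m}$, hence under $A$, and it contains the identity. It therefore equals $\mathcal A$. The span in (13) contains $A^{-t_*}\mathcal W_n=\mathcal A$, as claimed.

*Step 2: choosing the mode.* Choose a spectral projection $\Pi$ of $A$, with eigenvalue $\mu$, such that $\|\Pi\delta\|\ge\|\delta\|/n$. For $0\le k<M$ and $1\le i\le s$, define a seminorm on $\operatorname{Ran}\Pi$ by

$$
\nu_{k,i}(v)=\max_{0\le l<n}\|H_iG^{-k}A^lv\|.
$$

Its kernel is $A$-invariant by the Cayley–Hamilton theorem.

If a collection of these seminorms has trivial common kernel, its maximum is a norm. There are finitely many collections and projections, so all such norms are at least $c_0\|v\|$ for a single $c_0>0$. The seminorms with $\nu_{k,i}(\Pi\delta)<c_0\|\Pi\delta\|$ must therefore have a nonzero common kernel. If there are none, take this kernel to be $\operatorname{Ran}\Pi$.

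The kernel is $A$-invariant, so it contains an eigenvector $\xi$. By construction,

$$
H_iG^{-k}\xi\ne0\quad\Longrightarrow\quad\nu_{k,i}(\Pi\delta)\ge c_0e^L/n.\tag{14}
$$

Replace $\xi$ by its representative in $\Xi$, and write $r=r(\xi)$ and $J=J_\xi$. The Jordan form and (7) give

$$
\|G^j\Pi\|\le CJ^nr^J\le CJ^n\beta^{-J}e^L\qquad(0\le j\le J+nM).\tag{15}
$$

Since $\Pi\delta=G^j\Pi\,G^{-j}\delta$, it follows that $\|G^{-j}\delta\|\ge cJ^{-n}\beta^J$ for $j\le J$. This proves part 1 for large $L$.

*Step 3: counting exceptions.* Fix $(k,i)$ with $H_iG^{-k}\xi\ne0$. Call $t\in[0,J/M)$ exceptional if $\|H_iG^{-k}A^{-t}\delta\|\le\beta^{J/2}$.

Suppose that a block of $B$ consecutive integers, starting at $t_0$, contains a set $t_0+E$ of at least $\eta'B$ exceptions. By (13), for each $l<n$ we can write

$$
A^{t_0+l}\Pi=\sum_{t\in E}c_tA^{-t},\qquad \sum_{t\in E}|c_t|\le C\|A^{t_0+l}\Pi\|.
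$$

The constant is uniform because there are only finitely many sets $E$. Multiplying by $H_iG^{-k}A^{-t_0}$, applying the result to $\delta$, and using (15), we get

$$
\nu_{k,i}(\Pi\delta)\le CJ^n\beta^{-J/2}e^L.
$$

This contradicts (14) for large $L$.

Each pair $(k,i)$ thus has at most $\eta'J/M+B$ exceptions. There are at most $Ms$ pairs, so the total is at most $\eta J/2+MsB\le\eta J$ for large $L$. This proves part 2. ∎

### A.3 Proof of Theorem 4.4

Put $\beta=\varphi^{-3}$ and $\delta=\hat x_N-x_N$. For $j<N$, let

$$
z_{j,i}=\min\{1,\varphi^j\|H_iG^{-j}\delta\|\},\qquad \sigma_{j,i}=1-2b_{N-j,i}.
$$

Compare the minimizer of (11) with the feasible trajectory that ends at $x_N$. The triangle inequality for the capped norm gives

$$
\varphi^N\|G^{-N}\delta\|+\sum_{j,i}\omega_iz_{j,i}\sigma_{j,i}\le2U,
\qquad
U=\varphi^N\|G^{-N}x_N\|+\sum_{j,i}\omega_i\varphi^j\|e_{j,i}\|.\tag{16}
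$$

By (6), $U$ is a sum of norms of Gaussian vectors whose standard deviations have a bounded sum. Hence $\mathbb P(U>\eta L)\le Ce^{-cL^2}$, uniformly in $N$.

Suppose that $e^L<\|\delta\|\le e^{L+1}$ and $U\le\eta L$, where $L$ is a large integer. Choose a constant $C_1$ such that all $J_\xi\le C_1L$ and the lags $j\ge C_1L$ contribute at most one to $\sum z_{j,i}$. Then (16) gives $\varphi^N\|G^{-N}\delta\|\le CL$.

Let $\xi$ be the mode given by Lemma 4.1. If $J_\xi>N$, part 1 yields $\varphi^N\|G^{-N}\delta\|>\beta^{J_\xi/6}$, which is impossible for large $L$. So $J_\xi\le N$. By part 2, $z_{j,i}=1$ for all but $\eta J_\xi$ pairs in $F_\xi$.

Discard the lags $j\ge C_1L$ and round the other $z_{j,i}$ down to multiples of $1/L$. With $p_i$ as in (3) and $p_*=\min_ip_i$, the resulting array $\bar z$ satisfies

$$
\sum_{j,i}\omega_i\bar z_{j,i}\sigma_{j,i}\le2\eta L+C,
\qquad
\prod_{j,i}p_i^{\bar z_{j,i}}\le\big(\zeta(\xi)p_*^{-\eta}\big)^{J_\xi}.\tag{17}
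$$

The array is determined by the position of $\delta$ relative to $O(L^2)$ fixed hyperplanes in $\mathbb R^n$. It therefore belongs to a deterministic list of $O(L^{2n})$ arrays.

We have $\mathbb E e^{-\omega_i\sigma_{j,i}/2}=p_i$. By Jensen's inequality, $\mathbb E e^{-\omega_iz\sigma_{j,i}/2}\le p_i^z$ for $z\in[0,1]$. For a fixed array, independence and Markov's inequality then bound the probability of the first event in (17) by $Ce^{\eta L}\prod p_i^{\bar z_{j,i}}$. A union bound and (7) give

$$
e^{q(L+1)}\,\mathbb P(e^L<\|\delta\|\le e^{L+1})
\le Ce^{qL-cL^2}
+CL^{2n}\sum_{\xi\in\Xi}\Big[(\beta r(\xi))^{q+\eta}\zeta(\xi)p_*^{-\eta}\Big]^{J_\xi}.
$$

If $\beta^q\gamma_q<1$ and $\eta$ is small, every bracket is less than one. The right side is then summable in $L$, uniformly in $N$ and in the outlier values. ∎

### A.4 Proofs of Corollaries 3.2 and 3.3

*Packet losses.* Run Algorithm 1 with every weight equal to $2t$, where $t>0$, and let lost readings cast no vote. Sampling is applied to the received readings in each class. The proof that accepted points are close is unchanged.

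Outside the Gaussian exceptional event, the vote for $x_N$ equals $V$, defined as $2t$ times the number of received readings in $F_\xi$. Markov's inequality gives

$$
\mathbb P(V\le u)\le e^{u/2}\Big[\prod_i(p_i+e^{-t})^{d_i(\xi)}\Big]^{J_\xi}.
$$

The bracket tends to $\zeta(\xi)$ as $t\to\infty$. Choosing $t$ first, and then $\beta$ and $\eta$, we recover the bound of Theorem 4.3 for any $\gamma'>\gamma_2$. The Kalman filter is the conditional mean, so it obeys the same bound up to a constant.

For the lower bound, use $u_*$, $\delta_k$ and $E_N$ from the proof of (4). With probability at least $c\,\zeta(\xi)^N$, all readings in $E_N$ are lost. On that event, $u$ and $u+u_*$ give the same data. Hence $\mathcal K_N\ge c\,\gamma_2^N$. ∎

*Feedback.* Write the controlled state as $x_k^c=x_k+h_k$. Here $x_k$ follows (1), and the forced response $h_k$ is known to the controller. Subtracting $H_ih_k$ from the readings recovers (1).

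If $\gamma_q<1$, choose $K$ so that $G+\Gamma K$ is stable, and set $c_k=K(h_k+\hat x_k)$. Then

$$
x_{k+1}^c=(G+\Gamma K)x_k^c+\Gamma K(\hat x_k-x_k)+w_{k+1}.
$$

This is a stable system whose input has a bounded $q$th moment, so the state has one too.

Conversely, use the additive outliers in (5). For any causal controller, induction shows that $h_N$ is a function of the readings of (1). Thus $-h_N$ is an estimator of $x_N$ with error $\|x_N^c\|$, and (4) applies. ∎

### A.5 Statement of the Sampling Theorem of [9]

*Fix integers $n,m$ and an accuracy $\epsilon>0$. Given $K$ polyhedra in $\mathbb R^n$, each defined by at most $m$ inequalities, a deterministic algorithm finds a subfamily of size $O(1)$ in $O(K)$ operations with the following property. For every $\theta\in\mathbb R^n$, the fractions of the family and of the subfamily that contain $\theta$ differ by at most $\epsilon$. The constants depend only on $n$, $m$ and $\epsilon$.*

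This is Matoušek's theorem for range spaces of bounded VC dimension, applied to the subfamilies that contain a given point. His algorithm requires an oracle listing the ranges induced on any subfamily in polynomial time. Enumerating the faces of its hyperplane arrangement provides one.

Sampling is used only for the operation count. All risk bounds above also hold with $\tilde V_\xi=V_\xi$.
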